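# Kernel Warping Learns Deep Invariant Representations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel warping converts local invariances at the data points into a new representation. We prove that a multi-layer form of it recovers an unknown deep representation in polynomial time, without labels. The target is any well-conditioned tree composition, of any depth, of nonparametric reversible gates on a fixed compact manifold. Each example carries one noisy direction along which the final output is invariant. From poly($d$)·$\epsilon^{-2-\gamma}$ such examples with $d$ dependent inputs, the algorithm recovers the representation to accuracy $\epsilon$ on the entire input space, up to a change of output coordinates. Here $\gamma>0$ is arbitrarily small for smooth enough targets, and the exponent 2 is optimal. Each gate is fitted by two linear systems, and a first-order correction of the kernel prevents errors from compounding across layers. On the same class, a single warped kernel needs exponentially many examples. Under a learning-with-errors assumption, neither noisy labels nor distant same-output pairs suffice for any efficient algorithm.

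## 1 Introduction

It is often easier to say how an example may be changed without altering its meaning than to say what it means. Such hints [1] have long been supplied to learners as tangent directions at the training points [2], and these directions define bounded linear functionals on a reproducing kernel Hilbert space (RKHS) [3]. Extending the point cloud kernel of [4], Ma, Ganapathiraman and Zhang [5] absorbed the functionals into a *warped* kernel and stacked warped kernels into a network. Their aim was to learn a deep invariant representation before any label is seen, with no group of transformations at hand. They analyzed the stability of the network and left global invariance for future work.

This leaves open whether local hints can actually recover a deep representation at polynomial cost. The sharp theory of learning with invariances concerns groups [6–8], as does recent work on efficient symmetry discovery [9]. Rates for kernels with differential constraints concern one layer and a known operator [10, 11]. Nonlinear features have also been fitted directly to gradient samples within a linear function space [12]. We will see that no fixed space of polynomial dimension is enough here.

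Tree compositions are a standard model of what depth can exploit. They escape the curse of dimensionality in approximation and in statistics [13, 14], but efficient algorithms need a signal about the inner layers. In [15–17] this signal is a correlation between the label and low-level features, and the depth is at most logarithmic. The label-free method of [18] draws it from correlations in data generated by a discrete grammar. Daniely [19] reaches arbitrary depth when labels are provided at every level of the hierarchy.

We show that local invariances of the *final output alone* provide such a signal at every depth. Our main result (Theorem 3) is a polynomial-time algorithm for all well-conditioned trees of reversible gates. It makes no queries, uses no labels, and assumes neither random gates nor independent inputs. Its guarantee holds at every point of the input space. To our knowledge, it is the first polynomial-time guarantee for learning a nonparametric representation of unbounded depth from invariances.

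A single gate is determined by its invariant directions, and kernel warping recovers it from them (§3). These directions can be regressed from hints on the whole input, once the lower layers are known (§4). The difficulty is that the lower layers are only estimated, and each step loses a polynomial factor and a derivative. Iterating these losses would be at least exponential in the depth. We enlarge the regression kernel so that errors in the lower layers enter only *quadratically*, which lets one accuracy level be maintained throughout (§5). Lower bounds follow in §6.

Several ingredients have precedents. Ratios of partial derivatives were used to expose compositional structure by Leontief [20], and more recently in [21, 22]. Restrictions through a base point are a standard tool for query learning of read-once formulas [23]. Our correction uses the tangent kernel [24] in the manner of a Newton step that outruns a loss of derivatives [25], and refitting lower layers resembles backward feature correction [15]. That nearby examples can help computationally is familiar from learning with random walks [26].

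## 2 Preliminaries

Fix a compact connected smooth submanifold $M\subset\mathbb R^p$ of dimension $q\ge1$, without boundary, and with a global smooth orthonormal tangent frame. Examples are the circle, tori and $SO(3)$. Let $du$ be its uniform probability measure. An input is $x=(x_1,\dots,x_d)\in M^d$ with $d\ge2$, and $x[i\to u]$ is $x$ with $x_i$ replaced by $u$.

For a map $F$ on $M^d$, the matrix $\partial_iF$ has as its $q$ columns the derivatives along the frame in $x_i$. We put $\nabla F=[\partial_1F,\dots,\partial_dF]$. The norm $\|F\|_{C^k}$ is the *maximum* of the sup norms of all frame derivatives of order at most $k$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $A^+=(A^\top A)^{-1}A^\top$.

**Kernel warping.** Let $\mathcal H$ be an RKHS with kernel $k$, and let $z_1,z_2,\dots\in\mathcal H$ represent finitely many bounded functionals, with Gram matrix $K_z$. By [5, Theorem 2], the squared norm $\|f\|_{\mathcal H}^2+\sum_t\langle z_t,f\rangle^2$ has reproducing kernel

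$$k^\circ(x,x')=k(x,x')-z(x)^\top(I+K_z)^{-1}z(x').\tag{1}$$

### 2.1 Deep representations and their local invariances

Let $T$ be a rooted binary tree with leaves $1,\dots,d$, and let $\mathcal L_a$ be the set of leaves under node $a$. Each internal node $a$ has a *main* child $b$, a *side* child $c$, and an unknown continuous gate $\bar g_a:M^2\to M$. Set

$$\bar h_i(x)=x_i\ \text{ at leaves},\qquad \bar h_a=\bar g_a(\bar h_b,\bar h_c),\qquad h=\bar h_{\rm root}.$$

Following main children from $a$ leads to a leaf $i(a)$. The leaves $i(a)$ with $a$ internal are called *pivots*.

The learner receives independent *hints* $(x,v)$, where $x\sim\mu$ and $v=(v_1,\dots,v_d)\in(\mathbb R^q)^d$ is a direction at $x$. Let $N(x)$ be the orthogonal projector onto the row space of $\nabla h(x)$. Its kernel consists of the invariant directions. For some $\kappa\ge3$ and a smoothness $s$ fixed below, we assume the following.

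- **(A1) Conditioning.** $\|h\|_{C^s}\le\kappa$. For every pivot $i$ and every $x$, the map $u\mapsto h(x[i\to u])$ is a diffeomorphism of $M$, and the singular values of $\partial_ih$ are at least $1/\kappa$.
- **(A2) Coverage.** Under $\mu$, the conditional law of each $x_i$ given the other inputs is at least $\kappa^{-1}du$.
- **(A3) Hints.** $\mathbb E[vv^\top\mid x]=I-B(x)$ with $\kappa^{-1}N(x)\preceq B(x)\preceq N(x)$. Each scalar coordinate of $v$ has conditional fourth moment at most $\kappa$.

Neither $\mu$ nor $B$ is known. A standard Gaussian vector in the space of invariant directions satisfies (A3) with $B=N$, so a spanning list of invariances at each data point suffices. But (A3) also allows all but a $1/\kappa$ fraction of the hints to be pure isotropic noise.

**Examples.** Assumption (A1) holds with $\kappa=\mathrm{poly}(d)$ in the following cases, when the component maps have uniformly bounded $C^s$ norms.

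1. Balanced trees whose gates are diffeomorphisms in each argument, with uniformly Lipschitz inverses. These are convolutional architectures with disjoint patches and no weight sharing.
2. Residual recurrences of depth $d-1$. The state starts at $x_1$, and at step $k$ it flows for time $1/d$ along an unknown vector field depending on $k$ and $x_k$. The only pivot is $1$.
3. Kinematic chains $h=x_1\varphi_2(x_2)\cdots\varphi_d(x_d)$ in $SO(3)$, with unknown maps $\varphi_k$ that need not be invertible.

**Conventions.** Fix $\tau\in(0,1/10]$ and put

$$r=2p(q+1),\qquad s=\lceil r/\tau\rceil+r+3.$$

Let $k_0$ and $k_1$ be reproducing kernels of $H^s(M^2)$ and $H^{s-2}(\mathbb R^r)$. Matérn kernels, restricted to $M^2$ in the first case [27], give equivalent norms and may be used. Vector-valued spaces are normed coordinatewise. Let $\Pi:\mathbb R^p\to\mathbb R^p$ be smooth, compactly supported, and equal near $M$ to the nearest-point projection. Running time counts real arithmetic operations, uniform draws from $M$, and evaluations of these fixed functions, the frame, and their derivatives.

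Let $\alpha\in(0,1/2]$ be the allowed failure probability and put $\beta=\alpha/(4d^3)$. The symbol $\mathsf P$ stands for $(d\kappa/\alpha)^C$. Constants $C$ depend only on $M$, $\tau$ and the fixed choices above, and may change between occurrences. They never depend on the depth. The algorithm has one parameter $\lambda$, which is called *small* if $\lambda\le1/\mathsf P$ for a sufficiently large $\mathsf P$. We set

$$\omega=\lambda^{1-\tau},\qquad \eta=\lambda^{1/2-2\tau},\qquad m=\lceil\lambda^{-1-2\tau}\rceil,\qquad m'=\lceil\lambda^{-2}\rceil.\tag{2}$$

## 3 Recovering One Gate by Kernel Warping

The values at inner nodes are determined only up to a change of coordinates. We fix the coordinates with a base point $\xi\in M^d$. For an internal node $a$ with main child $b$ and side child $c$, we always write $i=i(b)=i(a)$ and $j=i(c)$. Define

$$\psi_i(t)=h(\xi[i\to t]),\qquad h_a^\xi(x)=\psi_i^{-1}\big(h(\xi[\mathcal L_a\to x_{\mathcal L_a}])\big),\qquad g_a^\xi(u,w)=\psi_i^{-1}\big(h(\xi[i\to u,j\to w])\big).$$

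At a leaf $k$, put $h^\xi_k(x)=x_k$. The *slope* of $a$ is the $q\times q$ matrix field

$$R_a=R_{ij}:=(\partial_ih)^+\partial_jh .$$

It describes how $x_i$ must move to cancel a move of $x_j$, and it does not depend on $\xi$.

**Lemma 1.** *For every $\xi$ and every internal node $a$:*

*(i) $h_a^\xi=g_a^\xi(h_b^\xi,h_c^\xi)$, and $h=\psi_{i(\rm root)}\circ h^\xi_{\rm root}$.*

*(ii) $\|h_a^\xi\|_{C^s},\|g_a^\xi\|_{C^s}\le\mathsf P$. Each $g_a^\xi(\cdot,w)$ is a diffeomorphism, and the singular values of $\partial_1g_a^\xi$ and $\partial_ih_a^\xi$ are at least $1/\mathsf P$.*

*(iii) $\partial_jh_a^\xi=\partial_ih_a^\xi\,R_a$. With $S(u,w)=R_a(\xi[i\to u,j\to w])$,*

$$\partial_2g_a^\xi-\partial_1g_a^\xi\,S=0,\qquad g_a^\xi(u,\xi_j)=u.\tag{3}$$

The first equation in (3) is a family of directional derivative invariances, and the second supplies free regression targets. Given an estimate $\hat R$ of $R_a$, put $\hat S(u,w)=\hat R(\xi[i\to u,j\to w])$. Draw $m'$ synthetic points $(u_t,w_t)$ uniformly from $M^2$, and let $\tilde g_a$ minimize

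$$\omega\|g\|_{H^s}^2+\frac1{m'}\sum_t\big|\partial_2g-\partial_1g\,\hat S\big|^2(u_t,w_t)+\frac1{m'}\sum_t|g(u_t,\xi_j)-u_t|^2\tag{4}$$

over $g\in H^s(M^2;\mathbb R^p)$. The first two terms are $\omega$ times a squared warped norm. Thus (4) is ridge regression with the kernel (1), obtained by warping $k_0$ along $qm'$ directional derivatives. The learned gate is $\hat g_a=\Pi\circ\tilde g_a$. We call it *accurate for $\xi$* if it takes values in $M$ and

$$\|\tilde g_a\|_{H^s}^2\le\|g_a^\xi\|_{H^s}^2+1,\qquad \|\hat g_a-g_a^\xi\|_{C^2}\le\eta.\tag{5}$$

**Theorem 1.** *Let $\lambda$ be small, and fix $\hat R$ with $\|\hat R-R_a\|_\mu^2\le\lambda^{1-\tau/2}$. With probability at least $1-\beta$ over $\xi\sim\mu$ and the synthetic points, $\hat g_a$ is accurate for $\xi$.*

Lemma 1 and Theorem 1 are proved in Appendix A. The base point is random because an estimate that is good under $\mu$ is good on a typical two-variable slice, although it may be bad on any prescribed one.

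## 4 Transferring Invariances to the Inner Layers

The hints perturb all the inputs at once, and $(v_i,v_j)$ is in general not an invariant direction. Nevertheless it gives an unbiased quadratic loss for the slope. For a matrix field $R$, let $W_R(x)\in\mathbb R^{dq\times q}$ have block $-R(x)$ in position $i$, block $I$ in position $j$, and zeros elsewhere. Define

$$\ell(R;x,v)=\operatorname{tr}W_R^\top(I-vv^\top)W_R=q+|R(x)|^2-|v_j-R(x)^\top v_i|^2.$$

Since $\nabla h\,W_{R_{ij}}=0$, (A3) gives $BW_{R_{ij}}=0$. Hence, with $B_{ii}$ the $i$-th diagonal block,

$$\mathbb E[\ell(R;x,v)\mid x]=\operatorname{tr}(R-R_{ij})^\top B_{ii}(R-R_{ij}),\qquad I/\mathsf P\preceq B_{ii}\preceq I.\tag{6}$$

For the lower bound, note that every $z$ supported in block $i$ has $|Nz|\ge|\nabla h\,z|/|\nabla h|\ge|z|/\mathsf P$.

The slope may depend on all $d$ inputs. By Lemma 1, however, it is a function of the $r$ numbers

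$$y(x)=(h_b^\xi,\ h_c^\xi,\ \partial_ih_b^\xi,\ \partial_jh_c^\xi)(x).$$

Suppose the gates below $a$ have been learned. Composing them gives estimates $\hat h_e$ at the nodes below $a$, and hence an estimate $\hat y$. A regression on $\hat y$ alone would inherit the error of $\hat y$ at first order. We therefore add features that can cancel this error.

### 4.1 A kernel that corrects the lower layers

Write $e\preceq b$ if $e$ is an internal node equal to or below $b$. Let $\hat U_{bb}=I$, and otherwise let

$$\hat U_{be}=\partial_{i(e)}\hat h_b\,(\partial_{i(e)}\hat h_e)^+ .$$

This is the Jacobian of node $b$ with respect to node $e$ in the learned network. Let $\mathcal G=\bigoplus_eH^s(M^2;\mathbb R^p)$, summed over the internal nodes strictly below $a$. For $\phi\in\mathcal G$, put

$$J_b\phi=\sum_{e\preceq b}\hat U_{be}\ \phi_e(\hat h_{e'},\hat h_{e''}),\tag{7}$$

where $e',e''$ are the main and side children of $e$. Define $J_c$ in the same way. At a leaf the sum is empty.

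For $l=1,\dots,r$, let $\theta_l(x)\in\mathcal G$ represent the $l$-th coordinate of the map $\phi\mapsto(J_b\phi,J_c\phi,\partial_iJ_b\phi,\partial_jJ_c\phi)(x)$. Our kernel is

$$K_a(x,x')=k_1(\hat y(x),\hat y(x'))\Big(1+\sum_{l=1}^r\langle\theta_l(x),\theta_l(x')\rangle_{\mathcal G}\Big),\tag{8}$$

and we denote its RKHS by $\mathcal H_a$. The inner products are computed by applying the two functionals to $k_0$. This needs only the learned network and its first two derivatives.

**Lemma 2.** *Let $\lambda$ be small.*

*(i) If the gates at and below a node $b$ are accurate for $\xi$, then, with $\phi_e=g_e^\xi-\hat g_e$,*

$$\|h_b^\xi-\hat h_b\|_{C^2}\le\mathsf P\eta,\qquad\|h_b^\xi-\hat h_b-J_b\phi\|_{C^1}\le\mathsf P\eta^2.$$

*(ii) If the gates strictly below $a$ are accurate for $\xi$, then $K_a(x,x)\le\mathsf P$, and some $R_0\in\mathcal H_a^{q\times q}$ satisfies*

$$\|R_0\|_{\mathcal H_a}\le\mathsf P,\qquad\sup_x|R_0(x)-R_a(x)|\le\mathsf P\eta^2.$$

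From $m$ fresh hints we estimate the slope by

$$\hat R_a=\operatorname*{argmin}_{R\in\mathcal H_a^{q\times q}}\ \lambda\|R\|_{\mathcal H_a}^2+\frac1m\sum_{t=1}^m\ell(R;x^t,v^t).\tag{9}$$

The individual losses need not be convex, but the objective is convex with high probability. The representer theorem then reduces (9) to a linear system.

**Theorem 2.** *Let $\lambda$ be small, and let the gates strictly below $a$ be accurate for a common base point. With probability at least $1-\beta$, the objective (9) is strongly convex and $\|\hat R_a-R_a\|_\mu^2\le\lambda^{1-\tau/2}$.*

The proofs are in Appendices B and C.

## 5 Global Invariance at Any Depth

The conclusion of Theorem 2 is the hypothesis of Theorem 1, and conversely. We can therefore alternate between them with no loss of accuracy.

**Algorithm.** List the internal nodes as $a_1,\dots,a_{d-1}$, children before parents. In round $k=1,\dots,d-1$:

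1. Draw $m$ fresh hints. Using the gates from the previous round, solve (9) for $a_1,\dots,a_k$.
2. Take the location of one more hint as a new base point $\xi$.
3. Solve the warping problem (4) for $a_1,\dots,a_k$, and discard the old gates.

Output the composition $\hat h$ of the gates from the last round.

**Theorem 3 (Main theorem).** *For every $M$ and $\gamma>0$, there are $s$ and $C$ with the following property. Assume (A1)–(A3) for a given tree $T$ of any depth, and let $\epsilon\in(0,1)$. With $\lambda$ chosen from $d,\kappa,\alpha,\epsilon$, the algorithm uses no labels and at most*

$$(d\kappa/\alpha)^C\,\epsilon^{-2-\gamma}$$

*hints, and runs in time $(d\kappa/\alpha\epsilon)^C$. With probability at least $1-\alpha$, there is a diffeomorphism $\psi$ of $M$, with $\psi$ and $\psi^{-1}$ both $C\kappa$-Lipschitz, such that*

$$\sup_{x\in M^d}\big|h(x)-\psi(\hat h(x))\big|\le\epsilon.\tag{10}$$

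*Proof.* Suppose the gates entering round $k$ are accurate for a common base point, which is vacuous for $k=1$. Conditionally on the past, Theorem 2 applies to each of $a_1,\dots,a_k$. The new base point is independent of the fitted slopes, so Theorem 1 then makes all $k$ new gates accurate for it. The total failure probability is at most $2d^2\beta\le\alpha$.

After the last round, Lemmas 1(i) and 2(i) give $\sup|h-\psi\circ\hat h|\le\mathsf P\eta$ for $\psi=\psi_{i(\rm root)}$. This $\psi$ is bi-Lipschitz as claimed, by (A1). Take $\lambda=(\epsilon/\mathsf P)^{1/(1/2-2\tau)}$ with $\mathsf P$ large enough. Then $\lambda$ is small and (10) holds. The number of hints is

$$(d-1)(m+1)\le\mathsf P\,\epsilon^{-(1+2\tau)/(1/2-2\tau)},$$

and the exponent is at most $2+\gamma$ for sufficiently small $\tau$.

There are $O(d^2)$ linear systems, each of size $O(m+m')$. Every gate is $\Pi$ applied to an expansion of $O(m')$ terms in $k_0$ and its derivatives, and makes no reference to earlier rounds. So all matrix entries are computed in polynomial time by the chain rule. ∎

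We highlight three consequences.

First, the invariance is global. If $h(x)=h(x')$, then $|\hat h(x)-\hat h(x')|\le2C\kappa\epsilon$, however far apart or unlikely the two points are. The representation also does not collapse, since $|h(x)-h(x')|\le C\kappa|\hat h(x)-\hat h(x')|+2\epsilon$ for all $x,x'$.

Second, every later supervised task becomes $q$-dimensional, under *any* input distribution. Suppose labels lie in $[-1,1]$ and have conditional mean $\varphi(h(x))$, with $\varphi$ 1-Lipschitz. Partition $M$ into $O(\delta^{-q})$ cells of diameter at most $\delta$, and average $n$ labels according to the cell of $\hat h(x)$. By (10), the conditional mean varies by at most $C\kappa\delta+2\epsilon$ within each group. Noise and empty cells contribute $O(\delta^{-q}/n)$ to the risk [28, Chapter 4]. Taking $\delta=n^{-1/(2+q)}$ gives excess squared risk

$$O\big(\kappa^2n^{-2/(2+q)}+\epsilon^2\big).\tag{11}$$

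Third, the hints need not be exactly infinitesimal. The theorem remains true if $\mathbb E[vv^\top\mid x]$ is only within $\sqrt\lambda$ of $I-B(x)$ in operator norm (Appendix C). This leaves room for the bias of finite differences with an inverse-polynomial step.

### 5.1 Learning the architecture

The tree is not always identifiable: a sum, for example, is computed by every tree. It can be learned under the following margin condition, where $x_{-k}$ denotes all inputs but $x_k$.

- **(A4) Margin.** The pivot condition in (A1) holds at every leaf. For distinct leaves $i,j,k$, with $k$ below the lowest common ancestor of $i$ and $j$, we have $\|R_{ij}-\mathbb E[R_{ij}\mid x_{-k}]\|_\mu^2\ge1/\kappa$.

**Theorem 4.** *Under (A1)–(A4), the conclusions of Theorem 3 can be achieved without being given $T$, and $T$ is recovered exactly.*

In each round we merge the two subtrees whose slope is best predicted from their own inputs. Appendix D gives the details.

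## 6 Lower Bounds

We now compare Theorem 3 with shallow warping and with other forms of supervision. Let $M$ be the circle $\mathbb R/2\pi\mathbb Z$, let $\mu$ be uniform, and let $h_\sigma(x)=\sum_i\sigma_ix_i$ for a uniformly random $\sigma\in\{\pm1\}^d$. These targets satisfy (A1) with constant $\kappa$ on every tree.

Part (b) below assumes that no polynomial-time algorithm distinguishes samples $(x,h_\sigma(x)+\nu)$, where $\nu\sim\mathcal N(0,d^{-2})$, from uniform samples with constant advantage. This is learning with errors (LWE) on the torus with a sign secret. See [29, 30] for reductions from standard LWE.

**Theorem 5.**

*(a) For every finite-dimensional subspace $V\subset L^2(\mu)$ chosen independently of $\sigma$,*

$$\mathbb E_\sigma\sup_{F\in V,\ \|F\|_\mu=1}\operatorname{Var}\big(\mathbb E[F\mid h_\sigma]\big)\le2^{1-d}\dim V.$$

*(b) Under the LWE assumption, no polynomial-time learner achieves (10) for a sufficiently small constant $\epsilon$, with probability $3/4$, from noisy labels $(x,h_\sigma(x)+\nu)$. The same holds for pairs $(x,x')$ in which $x'$ is uniform subject to $h_\sigma(x')=h_\sigma(x)+\nu$.*

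*(c) Even for $d=2$ and constant $\kappa$, achieving (10) with probability $3/4$ under (A1)–(A3) requires $\Omega(\epsilon^{-2})$ hints.*

The proof is in Appendix E. Part (a) is a dimension argument of the kind used in [31]. Suppose a fixed kernel is warped by derivatives at $m$ random points and trained on $n$ labeled points. By (1), the predictor lies in the span of $n$ evaluation representers and $dm$ partial derivative representers. Unless $n+dm$ is exponential, it is nearly uncorrelated with every function of $h_\sigma$. Part (b) shows that it is the *locality* of the invariances that makes them computationally useful.

**Remark 1 (Coverage and reversibility cannot be dropped).** Let $\chi$ be smooth, equal to $0$ on one arc and to $1$ on another of the same length. Put $h=x_1+\pi\sum_{k\in A}\chi(x_k)$ with $A\subseteq\{2,\dots,d\}$. This satisfies (A1). If $x_2,\dots,x_d$ are uniform on the two arcs, which violates (A2), then $N(x)$ is the same for every $A$.

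Next let $\mu$ be uniform. Let $\chi$ be smooth and odd, with values in $[-1,1]$, zero near $0$ and $\pi$, and equal to $\operatorname{sign}\sin x$ outside a set of measure $1/(10d)$. Take $h=\prod_{k\in A}\chi(x_k)\prod_{k\notin A}|\chi(x_k)|$, read as an angle. Only the pivot condition fails, and again $N(x)$ does not depend on $A$.

In both examples, exact Gaussian hints reveal nothing about $A$, and noisy labels pose the problem of learning a parity with noise.

**Conclusion.** Local invariances of the output suffice to learn a deep representation globally, in polynomial time and at nearly the parametric rate. The algorithm differs from that of [5] in estimating each layer's invariances and in refitting the lower layers. The result requires disjoint patches, reversible gates on a fixed manifold, and hints that are isotropic among the invariant directions. The constants $s$ and $C$ are large. Overlapping patches, anisotropic hints, and unknown trees without a margin remain open.

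## References

[1] Y. S. Abu-Mostafa. Learning from hints in neural networks. *Journal of Complexity*, 1990.

[2] P. Simard, Y. LeCun, J. S. Denker, and B. Victorri. Transformation invariance in pattern recognition: tangent distance and tangent propagation. In *Neural Networks: Tricks of the Trade*, 1998.

[3] X. Zhang, W. S. Lee, and Y. W. Teh. Learning with invariances via linear functionals on reproducing kernel Hilbert space. In *NIPS*, 2013.

[4] V. Sindhwani, P. Niyogi, and M. Belkin. Beyond the point cloud: from transductive to semi-supervised learning. In *ICML*, 2005.

[5] Y. Ma, V. Ganapathiraman, and X. Zhang. Learning invariant representations with kernel warping. In *AISTATS*, 2019.

[6] S. Mei, T. Misiakiewicz, and A. Montanari. Learning with invariances in random features and kernel models. In *COLT*, 2021.

[7] A. Bietti, L. Venturi, and J. Bruna. On the sample complexity of learning under invariance and geometric stability. In *NeurIPS*, 2021.

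[8] B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. In *NeurIPS*, 2023.

[9] A. Soleymani, B. Tahmasebi, P. Jaillet, and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.

[10] L. Brogat-Motte, J. Bona-Pellissier, G. Meanti, and L. Rosasco. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901, 2026.

[11] N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

[12] D. Bigoni, Y. Marzouk, C. Prieur, and O. Zahm. Nonlinear dimension reduction for surrogate modeling using gradient information. *Information and Inference*, 2022.

[13] H. Mhaskar, Q. Liao, and T. Poggio. Learning functions: when is deep better than shallow. arXiv:1603.00988, 2016.

[14] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 2020.

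[15] Z. Allen-Zhu and Y. Li. Backward feature correction: how deep learning performs deep (hierarchical) learning. In *COLT*, 2023.

[16] Y. Ren, Y. Dandi, F. Krzakala, and J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

[17] Y. Ren, Z. Wang, and J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.

[18] D. J. Korchinski, A. Favero, and M. Wyart. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734, 2026.

[19] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[20] W. Leontief. Introduction to a theory of the internal structure of functional relationships. *Econometrica*, 1947.

[21] K. Filom, K. P. Kording, and R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.

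[22] S.-M. Udrescu, A. Tan, J. Feng, O. Neto, T. Wu, and M. Tegmark. AI Feynman 2.0: Pareto-optimal symbolic regression exploiting graph modularity. In *NeurIPS*, 2020.

[23] N. H. Bshouty, T. R. Hancock, and L. Hellerstein. Learning arithmetic read-once formulas. *SIAM Journal on Computing*, 1995.

[24] A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. In *NeurIPS*, 2018.

[25] J. Moser. A rapidly convergent iteration method and non-linear partial differential equations I. *Annali della Scuola Normale Superiore di Pisa*, 1966.

[26] N. H. Bshouty, E. Mossel, R. O'Donnell, and R. A. Servedio. Learning DNF from random walks. *Journal of Computer and System Sciences*, 2005.

[27] E. Fuselier and G. B. Wright. Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. *SIAM Journal on Numerical Analysis*, 2012.

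[28] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[29] D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 2018.

[30] A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. In *FOCS*, 2022.

[31] P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

[32] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 2007.

## Appendix A. Proofs for One Gate

We repeatedly use the following fact. The mean of $n$ independent copies of a Hilbert-space-valued variable $X$ has mean squared deviation at most $\mathbb E\|X\|^2/n$. For quadratic forms we apply it in the Hilbert–Schmidt norm, which dominates the operator norm.

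**Proof of Lemma 1.** Freeze the inputs outside $\mathcal L_a$ at $\xi$. Then $h=\Psi\circ\bar h_a$ for some $\Psi:M\to M$. The continuous map $t\mapsto\bar h_a(\xi[i\to t])$ is injective, because its composition with $\Psi$ is $\psi_i$. Its image is open by invariance of domain and closed by compactness, so it is bijective. Hence $\Psi$ is bijective, and the definition of $h_a^\xi$ gives

$$\bar h_a(x)=\bar h_a\big(\xi[i(a)\to h_a^\xi(x)]\big).\tag{12}$$

This also holds trivially at leaves. Applying it at $b$ and $c$ yields

$$h(\xi[\mathcal L_a\to x_{\mathcal L_a}])=h\big(\xi[i\to h_b^\xi(x),\,j\to h_c^\xi(x)]\big),$$

which proves the first claim in (i). The second claim is the definition of $h^\xi_{\rm root}$.

By (A1) and the inverse function theorem, $\|\psi_i^{-1}\|_{C^s}\le\mathsf P$. Both $h_a^\xi$ and $g_a^\xi$ are $\psi_i^{-1}$ composed with a restriction of $h$, so (ii) follows from (A1).

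For (iii), the columns of $\partial_ih$ span the tangent space at $h(x)$, so $\partial_jh=\partial_ih\,R_a$. By (12), for any fixed values of the inputs outside $\mathcal L_a$, the output $h$ is obtained by placing $h_a^\xi(x)$ at the pivot $i$ and $\xi$ at the other leaves of $\mathcal L_a$. By (A1) it is thus a diffeomorphic image of $h_a^\xi$. Therefore $\partial_jh_a^\xi=\partial_ih_a^\xi R_a$. Restricting to the slice gives the first equation in (3), and the second is immediate. ∎

**Proof of Theorem 1.** Write $g=g_a^\xi$, $\tilde g=\tilde g_a$ and $f=\tilde g-g$. Let $Zf=\partial_2f-\partial_1f\,S$.

*Step 1: the slope is accurate on the slice.* By (A2), resampling one coordinate of $\mu$ uniformly gives a measure at most $\kappa\mu$. Doing this twice shows that the law of $\xi[i\to u_t,j\to w_t]$ is at most $\kappa^2\mu$. By Markov's inequality, with probability at least $1-\beta/2$,

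$$\varepsilon^2:=\frac1{m'}\sum_t|\hat S-S|^2(u_t,w_t)\le\mathsf P\lambda^{1-\tau/2}.$$

*Step 2: the residuals are small.* By (3), the objective (4) at $g$ is at most $\omega\|g\|_{H^s}^2+\mathsf P\varepsilon^2$. For small $\lambda$ this is at most $\omega(\|g\|_{H^s}^2+1)$. This proves the first inequality in (5). It also gives $\|f\|_{H^s}\le\mathsf P$, and bounds both sums in (4) at $\tilde g$ by $\mathsf P\omega$. Now

$$Zf=(\partial_2\tilde g-\partial_1\tilde g\,\hat S)+\partial_1\tilde g\,(\hat S-S).$$

So the empirical mean of $|Zf(u,w)|^2+|f(u,\xi_j)|^2$ is at most $\mathsf P\omega$.

Given $\xi$, this mean is an average of independent quadratic forms in $f\in H^s$, each of Hilbert–Schmidt norm at most $\mathsf P$. With probability at least $1-\beta/2$, the average is within $\mathsf P/\sqrt{m'}\le\mathsf P\lambda$ of its expectation in operator norm. Hence

$$\|Zf\|_{L^2(M^2)}^2+\|f(\cdot,\xi_j)\|_{L^2(M)}^2\le\mathsf P\omega.$$

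*Step 3: interpolation.* Since $H^s(M^2)\subset C^{s-q-1}$, both $Zf$ and $f(\cdot,\xi_j)$ have $H^{s-q-2}$ norm at most $\mathsf P$. On both $M$ and $M^2$ we have $H^{q+3}\subset C^2$, and

$$\|F\|_{H^{q+3}}\le C\|F\|_{L^2}^{1-\vartheta}\|F\|_{H^{s-q-2}}^{\vartheta},\qquad \vartheta=\frac{q+3}{s-q-2}\le\tau.$$

Therefore

$$\|Zf\|_{C^2}+\|f(\cdot,\xi_j)\|_{C^2}\le\mathsf P\omega^{(1-\tau)/2}\le\mathsf P\lambda^{1/2-\tau}.\tag{13}$$

*Step 4: integration along the level sets.* By Lemma 1(ii), $\Gamma(u,w)=(g(u,w),w)$ is a diffeomorphism of $M^2$, and $\Gamma$ and $\Gamma^{-1}$ have $C^3$ norms at most $\mathsf P$. Put $\bar f=f\circ\Gamma^{-1}$. By (3),

$$(\partial_2\bar f)\circ\Gamma=Zf,\qquad\bar f(t,\xi_j)=f(t,\xi_j).$$

Derivatives in $t$ commute with derivatives in $w$. So the derivatives of $\bar f$ of order at most two that involve $w$ are bounded by $\|\partial_2\bar f\|_{C^1}$. If $D$ is a derivative of order zero, one or two in $t$ alone, integrating along a shortest path from $\xi_j$ to $w$ gives

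$$|D\bar f(t,w)|\le|D\bar f(t,\xi_j)|+C\|\partial_2\bar f\|_{C^2}.$$

With (13), this yields $\|f\|_{C^2}\le\mathsf P\lambda^{1/2-\tau}=\mathsf P\lambda^\tau\eta$.

For small $\lambda$, the values of $\tilde g$ are therefore close to $M$, and $\Pi\circ\tilde g$ takes values in $M$. Since $\Pi\circ g=g$, we get $\|\hat g_a-g\|_{C^2}\le\mathsf P\|f\|_{C^2}\le\eta$. ∎

## Appendix B. Proof of Lemma 2

We omit the superscript $\xi$. Extend each true gate to $\mathbb R^{2p}$ by

$$G_e(y_1,y_2)=\chi(y_1)\chi(y_2)\,g_e(\Pi y_1,\Pi y_2).$$

Here $\chi$ is a fixed smooth cutoff that equals 1 near $M$ and is supported where $\Pi$ is the nearest-point projection. Then $\|G_e\|_{C^s}\le\mathsf P$, and at points of $M^2$ the Jacobian of $G_e$ vanishes on normal vectors.

**Part (i).** Define $U_{be}$ like $\hat U_{be}$, with the true $h_b,h_e$ in place of the learned ones. By Lemma 1(ii), $\|U_{be}\|_{C^2}\le\mathsf P$, whatever the distance between $b$ and $e$.

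Let $e_1$ be an internal child of $e$. By the chain rule, the partial Jacobian of $G_e$ in that child, evaluated at the true node values, maps $\partial_kh_{e_1}$ to $\partial_kh_e$ for every $k\in\mathcal L_{e_1}$. It also vanishes on normal vectors. Taking $k=i(e_1)$ shows that it equals $U_{ee_1}$. It follows that $U_{ee_1}U_{e_1e_2}=U_{ee_2}$ for all $e_2\preceq e_1$.

Put $\Delta_e=h_e-\hat h_e$, which is zero at leaves. For internal $e$, put $D_e=\phi_e(\hat h_{e'},\hat h_{e''})$ and $\Delta=(\Delta_{e'},\Delta_{e''})$. Taylor's formula gives

$$\Delta_e=D_e+G_e(h_{e'},h_{e''})-G_e(\hat h_{e'},\hat h_{e''})=D_e+U_{ee'}\Delta_{e'}+U_{ee''}\Delta_{e''}+Q_e,$$

$$Q_e=-\int_0^1(1-t)\,G_e''\big((h_{e'},h_{e''})-t\Delta\big)[\Delta,\Delta]\,dt,$$

where terms for leaf children are omitted. Unrolling the recursion gives the exact identity

$$\Delta_b=\sum_{e\preceq b}U_{be}(D_e+Q_e).\tag{14}$$

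Suppose $\|\Delta_e\|_{C^2}\le\delta\le1$ at all nodes strictly below $b$. Then for every $e\preceq b$, (5) gives $\|D_e\|_{C^2}\le\mathsf P\eta$, and the product rule gives $\|Q_e\|_{C^2}\le\mathsf P\delta^2$. So (14) yields

$$\|\Delta_b\|_{C^2}\le P_0(\eta+\delta^2)$$

for one quantity $P_0$ of the form $\mathsf P$, independent of $b$ and $\delta$. Choose $\delta=2P_0\eta$. For small $\lambda$ we have $\delta^2\le\eta$, so the right side is at most $\delta$. Induction from the leaves proves the first bound, and also $\|Q_e\|_{C^2}\le\mathsf P\eta^2$.

The singular values of $\partial_{i(e)}h_e$ are at least $1/\mathsf P$. By the first bound, the same holds for $\partial_{i(e)}\hat h_e$, and $\|\hat U_{be}-U_{be}\|_{C^1}\le\mathsf P\eta$. Subtracting (7) from (14) gives

$$\Delta_b-J_b\phi=\sum_{e\preceq b}\big[(U_{be}-\hat U_{be})D_e+U_{be}Q_e\big],$$

whose $C^1$ norm is at most $\mathsf P\eta^2$.

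**Part (ii).** The bounds above give, for every $\phi'\in\mathcal G$,

$$|\langle\theta_l(x),\phi'\rangle|\le\mathsf P\max_e\|\phi'_e\|_{C^1}.\tag{15}$$

Hence $\|\theta_l(x)\|\le\mathsf P$ and $K_a(x,x)\le\mathsf P$. By (5) and the Sobolev composition estimate $\|\Pi\circ\tilde g\|_{H^s}\le C(1+\|\tilde g\|_{H^s})^s$, valid for integers $s>q$, we also have $\|\phi\|_{\mathcal G}\le\mathsf P$.

For $y=(y_1,y_2,Y_1,Y_2)\in\mathbb R^r$ and $k=1,2$, let $A_k(y)$ be the $k$-th partial Jacobian of $G_a$ at $(y_1,y_2)$, multiplied by $Y_k$. At $y=y(x)$ we have $A_1=\partial_ih_a$ and $A_2=\partial_jh_a$. By Lemma 1, at these points

$$R_a=A_1^+A_2,\qquad\det(A_1^\top A_1)\ge1/\mathsf P,\qquad|y|\le\mathsf P.$$

Multiply $A_1^+A_2$ by smooth cutoffs in $\det(A_1^\top A_1)$ and $|y|^2$. This gives a function $\rho$ on $\mathbb R^r$ with $R_a(x)=\rho(y(x))$, whose $C^{s-1}$ norm and support radius are at most $\mathsf P$. In particular, $\rho$ and its first partial derivatives $\rho_l$ have $H^{s-2}$ norms at most $\mathsf P$. Set

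$$R_0(x)=\rho(\hat y(x))+\sum_{l=1}^r\rho_l(\hat y(x))\,\langle\theta_l(x),\phi\rangle.$$

The kernel (8) has the feature map

$$\Phi(x)=k_1(\hat y(x),\cdot)\otimes(1,\theta_1(x),\dots,\theta_r(x)).$$

Entrywise, $R_0$ is the inner product of $\Phi(x)$ with $(\rho,\rho_1\otimes\phi,\dots,\rho_r\otimes\phi)$. So $\|R_0\|_{\mathcal H_a}\le\mathsf P$.

Finally, part (i) gives $|y-\hat y|\le\mathsf P\eta$ and $|(y-\hat y)_l-\langle\theta_l,\phi\rangle|\le\mathsf P\eta^2$. Taylor's formula for $\rho$ at $\hat y$ then gives $|R_a-R_0|\le\mathsf P\eta^2$. ∎

## Appendix C. Proof of Theorem 2

We adapt the effective dimension analysis of ridge regression [32] to the indefinite loss. Equip $\mathcal H_a$ with the norm $\|f\|_\lambda^2=\|f\|_\mu^2+\lambda\|f\|_{\mathcal H_a}^2$, and put

$$\zeta(x)=\sup\{f(x)^2:\|f\|_\lambda\le1\}.$$

Lemma 2 gives $\zeta\le\mathsf P/\lambda$.

*Step 1: $\mathbb E\zeta\le\mathsf P\lambda^{-\tau}$.* Choose $t$ with $t^{s-r-3}=\sqrt\lambda$. Take $t$-nets of $M^2$ and of a ball of radius $\mathsf P$ in $\mathbb R^r$ containing the range of $\hat y$. Each net has at most $\mathsf Pt^{-r}$ points.

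Both $H^s(M^2)$ and $H^{s-2}(\mathbb R^r)$ embed in $C^{s-r-2}$. In each, consider the functions whose derivatives of order at most $s-r-3$ vanish on the net. They form a subspace of codimension at most $\mathsf Pt^{-r}$. By Taylor's formula, their $C^1$ norm on the covered set is at most $C\sqrt\lambda$ times their Sobolev norm.

Pass to orthogonal complements and use (15). Each of the two factors of $\Phi(x)$ then lies within $\mathsf P\sqrt\lambda$ of a fixed subspace of dimension at most $\mathsf Pt^{-r}$. So $\Phi(x)$ lies within $\mathsf P\sqrt\lambda$ of a fixed subspace $V$ with

$$\dim V\le\mathsf Pt^{-2r}\le\mathsf P\lambda^{-\tau}.$$

Let $c_1\ge c_2\ge\dots$ be the eigenvalues of $\mathbb E[\Phi\otimes\Phi]$. The sum of those beyond the first $\dim V$ is at most $\mathbb E\operatorname{dist}(\Phi,V)^2$. Therefore

$$\mathbb E\zeta=\sum_k\frac{c_k}{c_k+\lambda}\le\dim V+\lambda^{-1}\mathbb E\operatorname{dist}(\Phi,V)^2\le\mathsf P\lambda^{-\tau}.$$

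*Step 2: expansion of the loss.* Take $R_0$ from Lemma 2, write $R=R_0+f$, and let $X=I-vv^\top$. Then

$$\ell(R_0+f;x,v)=\ell(R_0;x,v)-2\operatorname{tr}\big(f^\top(XW_{R_0})_i\big)+\operatorname{tr}\big(f^\top X_{ii}f\big).$$

Denote the sample means of the two traces by $\hat\Lambda(f)$ and $\hat{\mathcal A}(f)$, and their expectations by $\Lambda(f)$ and $\mathcal A(f)$. By (6), there is $c_0=1/\mathsf P\le1$ with

$$\mathcal A(f)+\lambda\|f\|_{\mathcal H_a}^2\ge c_0\|f\|_\lambda^2.$$

Moreover $(BW_{R_0})_i=B_{ii}(R_a-R_0)$, and $\eta^2\le\sqrt\lambda$ by (2). Thus $|\Lambda(f)|\le\mathsf P\sqrt\lambda\,\|f\|_\lambda$.

*Step 3: concentration.* Measure the forms relative to $\|\cdot\|_\lambda$. Evaluation at $x$ has norm $\sqrt{\zeta(x)}$ and rank at most $q^2$. The fourth moment bound in (A3) therefore gives

$$\mathbb E\|\hat{\mathcal A}-\mathcal A\|_{\rm HS}^2\le\frac{\mathsf P\,\mathbb E\zeta^2}m\le\mathsf P\lambda^\tau,\qquad\mathbb E\|\hat\Lambda-\Lambda\|^2\le\frac{\mathsf P\,\mathbb E\zeta}m\le\mathsf P\lambda^{1+\tau}.$$

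By Markov's inequality, with probability at least $1-\mathsf P\lambda^\tau\ge1-\beta$, we have $\|\hat{\mathcal A}-\mathcal A\|\le c_0/2$ and $\|\hat\Lambda-\Lambda\|\le\sqrt\lambda$.

Up to a constant, the objective (9) equals

$$\big[\hat{\mathcal A}(f)+\lambda\|f\|_{\mathcal H_a}^2\big]-2\big[\hat\Lambda(f)-\lambda\langle R_0,f\rangle_{\mathcal H_a}\big].$$

On this event the first bracket is at least $(c_0/2)\|f\|_\lambda^2$, which proves strong convexity. The second bracket is at most $\mathsf P\sqrt\lambda\,\|f\|_\lambda$ in absolute value. Comparing with $f=0$ shows that the minimizer has $\|f\|_\lambda\le\mathsf P\sqrt\lambda$. Hence

$$\|\hat R_a-R_a\|_\mu^2\le2\|f\|_\mu^2+\mathsf P\eta^4\le\mathsf P\lambda\le\lambda^{1-\tau/2}.\qquad∎$$

Suppose now that $\mathbb E[vv^\top\mid x]$ is perturbed by at most $\sqrt\lambda$ in operator norm. Then $\mathcal A(f)$ changes by at most $\sqrt\lambda\|f\|_\mu^2$, and $\Lambda(f)$ by at most $\mathsf P\sqrt\lambda\|f\|_\mu$. Both bounds in Step 2 survive, which proves the third consequence stated in §5.

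## Appendix D. Proof of Theorem 4

By (A4) we may choose the main children freely, and we choose them so that $i(a)=\min\mathcal L_a$. We maintain a forest of true subtrees that partitions the leaves, with gates accurate for a common base point. Initially it consists of the leaves.

Before each round, do the following for every pair of current roots $b,c$ with $i=i(b)<j=i(c)$. Form the kernel (8) as if they were siblings, and solve (9) on fresh hints, returning zero if the objective is not strictly convex. Project the result pointwise onto a Frobenius ball of radius $C\kappa^2$ that contains all values of $R_{ij}$. This does not increase its error. Then estimate its expected loss $\ell$ on $m$ further hints. By Chebyshev's inequality, each estimate is within $\mathsf P/\sqrt m$ of its mean with probability at least $1-\beta$.

As long as there are two or more roots, some two of them are siblings in $T$. For that pair, Theorem 2 and (6) bound the expected loss by $\lambda^{1-\tau/2}$.

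If $b,c$ are not siblings, some leaf $k\notin\mathcal L_b\cup\mathcal L_c$ lies below their lowest common ancestor. The fitted slope depends only on the inputs in $\mathcal L_b\cup\mathcal L_c$, so it is a function of $x_{-k}$. By (6) and (A4), its expected loss is at least $1/\mathsf P$.

For small $\lambda$, the pair with the least estimated loss is therefore a pair of siblings. We make their parent the next node and run the usual round. The total number of failure events is at most $4d^3$, each of probability at most $\beta$. The rest of the proof of Theorem 3 is unchanged. ∎

## Appendix E. Proof of Theorem 5

**(a)** Let $E_\sigma$ be the orthogonal projector onto the mean-zero functions of $h_\sigma$. Its range is spanned by the Fourier modes with frequencies $k\sigma$, $k\in\mathbb Z\setminus\{0\}$. These ranges are orthogonal for the $2^{d-1}$ distinct pairs $\pm\sigma$. Let $P_V$ be the projector onto $V$. The supremum in (a) equals $\|E_\sigma P_V\|^2\le\operatorname{tr}(E_\sigma P_V)$. Summed over the pairs, these traces total at most $\dim V$.

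**(b)** Let $(x,y)$ denote the challenge samples, and run the learner on them. Using its output and fresh samples, fit the histogram predictor from §5 to $\cos y$, and estimate its squared error on further samples.

In the LWE case, $\mathbb E[\cos y\mid x]=e^{-1/(2d^2)}\cos h_\sigma(x)$, and the conditional variance is at most $d^{-2}$. By (11) and Markov's inequality, the error is below $1/10$ with probability at least $2/3$, provided $\epsilon$ is small and $d$ and $n$ are large. In the uniform case every predictor has error at least $1/2$. This distinguishes the two cases.

For pairs, guess $\sigma_1$. From a challenge sample $(z,y)$ and a fresh uniform $x$, form

$$x'=x+z-(\sigma_1y,0,\dots,0).$$

In the LWE case with the correct guess, $x'_2,\dots,x'_d$ are uniform and independent of $(x,\nu)$, and $h_\sigma(x')=h_\sigma(x)-\nu$. Since $\nu$ is symmetric, the pair has the required law. Run the learner for both guesses and apply the same test to each output.

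**(c)** Let $h_\delta=x_1+x_2+\delta\sin x_1$ for $0\le\delta\le1/2$, with $\mu$ uniform and $v\mid x\sim\mathcal N(0,I-N(x)/2)$. Assumptions (A1)–(A3) hold with a constant $\kappa$. The covariances under $h_0$ and $h_\delta$ differ by $O(\delta)$ and are at least $I/2$. So the Kullback–Leibler divergence per hint is $O(\delta^2)$.

The points $x=(0,0)$ and $x'=(\pi/2,-\pi/2)$ have the same value of $h_0$, while their values of $h_\delta$ differ by $\delta$. If $\hat h$ satisfies (10) for $h_0$, then $|\hat h(x)-\hat h(x')|=O(\epsilon)$. If it also satisfies (10) for $h_\delta$, then $\delta=O(\epsilon)$. Taking $\delta$ to be a large constant multiple of $\epsilon$, a successful learner therefore distinguishes $h_0$ from $h_\delta$ with both error probabilities at most $1/4$. By Pinsker's inequality, this requires $\Omega(\epsilon^{-2})$ hints. ∎
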